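# A Fourth-Root Trade-off between Sketch Size and Gradient Calls for Ridge-Regularized Quadratics, Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched second-order methods spend two resources, sketch rows and full gradients. We determine the trade-off between them, up to logarithmic factors in both, for solving $(A^\top A+\lambda I)x=g$ to constant relative accuracy. Let $A\in\mathbb R^{n\times d}$ with $n\ge100d$. Suppose that $A^\top A$ has at most $k$ eigenvalues above $\lambda$, none above $d^2\lambda$, and that the others are bounded by $\lambda\sigma_1,\lambda\sigma_2,\dots$ with $\sigma_i\le1$. For every such tail and every sketch size $m\ge k$, the worst-case number of gradient calls is of order
$$1+\min\Big\{k,\ \Big(\frac1m\sum_i\sigma_i^2\Big)^{1/4}\Big\}.$$
The lower bound holds for all randomized algorithms that access $A$ through adaptively chosen matrix–vector products, in exact arithmetic. The fourth-root term is attained by sub-sampled Newton steps with the de-biasing weights of Niu, Liao, Ling and Mahoney, stabilized and allowed to become negative.

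## 1 Introduction

Randomized numerical linear algebra speeds up second-order optimization by replacing the Hessian with a sketch. The basic task is the Newton system
$$Hx=g,\qquad H=A^\top A+\lambda I,\qquad A\in\mathbb R^{n\times d}. \tag{1}$$
Sub-sampled Newton (SSN), the iterative Hessian sketch and sketch-and-precondition all treat (1) in the same way. They form $m$ rows, or linear combinations of rows, of $A$. They then correct the resulting error with $T$ exact gradients.

The usual requirement on $m$ is the effective dimension $d_{\rm eff}=\operatorname{tr}(A^\top AH^{-1})$. Niu, Liao, Ling and Mahoney [1] refined this theory for row sampling. They give a row drawn with probability $\pi_i$ the weight $1/(m\pi_i-\ell_i)$, where $\ell_i$ is its ridge leverage score. For $m\gtrsim d_{\rm eff}\log d_{\rm eff}$, this removes the leading inversion bias, and SSN converges at a rate of order $d_{\rm eff}/m$. They close by asking whether adaptive or dependent sampling can do better.

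Behind that question lies a more basic one: how many gradients does the best possible algorithm need when it is given $m$ sketch rows? We answer it for constant accuracy, up to logarithms. The answer does not depend on $d_{\rm eff}$. It depends on the number of outlying eigenvalues and on the smaller quantity
$$d_2=\operatorname{tr}\big((A^\top AH^{-1})^2\big).$$

### 1.1 Our Contributions

Let $k$ bound the number of eigenvalues of $A^\top A$ above $\lambda$. Let $\lambda\sigma_i\le\lambda$ bound the others, and put $D_2=\sum_i\sigma_i^2$.

1. **A lower bound for all algorithms (Theorem 3.1).** For every tail $\sigma$, $n\ge100d$ and $m\ge k$, constant accuracy requires $\tilde\Omega(\min\{k,(D_2/m)^{1/4}\})$ gradient calls in the worst case. Sketch rows may be dense and chosen adaptively, and the iterates are unrestricted. All access to $A$ must go through the counted queries. This is the main result.

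2. **A matching row sampling method (Theorems 4.1 and 4.2).** After a stabilization step, the estimator of [1] contracts the error for every matrix once $m\gtrsim d_2\log d_2$, with suitable sampling probabilities. As a preconditioner, it reads $\tilde O(m)$ rows and makes $\tilde O(1+(D_2/m)^{1/4})$ gradient calls, for every $m\ge k$. It needs no leverage scores as input. The hidden factors are polynomial in $\log n$ and $\log(2+\|A\|^2/\lambda)$.

### 1.2 Related Work

**Inversion bias and SSN.** Rates of order $d_{\rm eff}/m$ are known for sparse projections [2] and for row sampling [1]; see [3, 4] for later developments. Systems with $k$ outlying singular values are studied in [5]. With fewer than $d_{\rm eff}$ rows, subspace embeddings give a square-root trade-off (Remark 2.4).

**Negative regularization.** LeJeune et al. [6] showed that the asymptotic equivalent of the pseudoinverse under i.i.d. sketches persists for negative regularization, until $d_2$ reaches the sketch size. Hessian sketching below $d_{\rm eff}$ is also the subject of a recent preprint [7]. We have not seen its full text, and we claim no priority for the observation that this range can be reached. Removing the diagonal of a sampled Gram matrix is a known device [8, 9]. Our upper bound also uses decoupling as in [10] and continuation in the ridge parameter as in [11].

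**Lower bounds.** Known bounds for sketching treat a single sketch without gradients [12], or preconditioned methods whose iterates obey a span restriction [13]. The bounds in [14, 15] cover arbitrary randomized algorithms, but they charge for every matrix–vector product. From those papers we borrow the fact that the unexplored part of a Gaussian matrix stays Gaussian. Our setting is harder because the algorithm may hold far more sketch rows than there are outliers.

**Random matrix theory.** The relevant scale for the outliers is the detection threshold of spiked covariance models [16, 17]. Proposition 3.2 is inspired by the Gaussian treatment of spherical integrals at high temperature [18].

### 1.3 Notations and Organization of the Paper

We write $a_i^\top$ for the rows of $A$, $\|x\|_M^2=x^\top Mx$, and $\mathrm{eig}_j(M)$ for the $j$th largest eigenvalue. The orthogonal projector onto a subspace or coordinate set $X$ is $\Pi_X$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notations $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

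Section 2 fixes the model. Section 3 presents the lower bound and Section 4 the matching method. Section 5 concludes. Detailed proofs are in the appendices.

## 2 Preliminaries on Queries and Random Sampling

**Definition 2.1 (Query model).** An algorithm knows $\lambda$ and $g$, and accesses $A$ in two ways.

- A *sketch query* returns $A^\top y$ for a chosen $y\in\mathbb R^n$. Reading a row is the case $y=e_i$.
- A *gradient call* is one product with $A$ and one with $A^\top$, on any two chosen vectors.

Queries may be randomized, adaptive and interleaved. Other computation is free and exact. The output $\hat x$ has *accuracy* $\epsilon$ if $\|\hat x-x^*\|_H\le\epsilon\|x^*\|_H$, where $x^*=H^{-1}g$.

**Definition 2.2 (Spectral class).** For $1\le k<d$ and $1\ge\sigma_1\ge\dots\ge\sigma_{d-k}\ge0$, let
$$\mathcal A(k,\sigma)=\{A\in\mathbb R^{n\times d}:\ \mathrm{eig}_{k+i}(A^\top A)\le\lambda\sigma_i\text{ for all }i\}.$$
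Put $D_1=\sum_i\sigma_i$ and $D_2=\sum_i\sigma_i^2$.

Every matrix lies in such a class, apart from the case in which all its eigenvalues exceed $\lambda$. If $k$ counts the eigenvalues above $\lambda$ and $\lambda\sigma$ lists the others, then $d_{\rm eff}\asymp k+D_1$ and $d_2\asymp k+D_2$.

**Definition 2.3 (Random sampling).** Draw $i_1,\dots,i_m$ independently from a distribution $\pi$ with all $\pi_i>0$. The sampling matrix $S\in\mathbb R^{m\times n}$ has rows $s_t^\top=e_{i_t}^\top/\sqrt{m\pi_{i_t}}$, so that $\mathbb E[S^\top S]=I$.

**Remark 2.4 (Two baselines).** Conjugate gradients needs no sketch and reaches accuracy $\epsilon$ in $k+O(\log(1/\epsilon))$ calls. To see this, place one root of the residual polynomial at each outlier and the remaining roots at $2\lambda$.

Alternatively, for $m\ge k$, ridge leverage score sampling with $\tilde O(m)$ rows approximates $A^\top A+\mu I$ spectrally for $\mu=\lambda\max\{1,D_1/m\}$ [19]. Preconditioning with it takes $\tilde O(1+(D_1/m)^{1/2})$ calls.

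This leaves the following question.

> *Can any use of $m$ sketch rows improve on these baselines, and by how much?*

## 3 A Lower Bound for All Sketching Algorithms

**Theorem 3.1 (Sketch queries versus gradient calls).** Let $n\ge100d$. Consider an algorithm that makes at most $m$ sketch queries and $T$ gradient calls. Suppose it reaches accuracy $1/2$ with probability at least $2/3$, for every $g$ and every $A\in\mathcal A(k,\sigma)$ with $\|A\|^2\le d^2\lambda$.

1. If $m\ge k$, then
$$T+1\ \ge\ c\,\min\Big\{\frac{k}{\log^4d},\ \frac{(D_2/m)^{1/4}}{\log^2d}\Big\}.$$
2. For every $m$, we have $m+2T+1\ge ck/\log d$.

*Heuristic derivation of Theorem 3.1.* Take $\lambda=1$ and let the rows of $A$ be Gaussian. A sketch is then a Gaussian sample $Z$ with $m$ rows. The tail contributes about $D_1I$ to $ZZ^\top$, plus a fluctuation of norm about $\sqrt{mD_2}$. The multiple of the identity can be subtracted, so only the fluctuation hides anything.

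An outlier of size $\gamma$ contributes about $m\gamma$, so it is hidden when $\gamma\ll\sqrt{D_2/m}$. Hidden outliers leave a condition number of order $\sqrt{D_2/m}$, and gradient methods pay its square root.

This reasoning is not a proof. A gradient call can reveal a direction in the outlier space, and the algorithm can then correlate that direction with the sketch. We must show that such combinations gain little. The next result allows us to generate the sketch first and the outliers afterwards, using a matrix $\Gamma$ that is known only through products.

**Proposition 3.2 (Planting outliers after sampling).** Let $0\prec\Sigma_0\preceq I_p$, $t_1=\operatorname{tr}\Sigma_0$, $t_2=\operatorname{tr}\Sigma_0^2$ and $N\ge k$. Let $0\preceq\Gamma\preceq\gamma I_k$, where $1\le\gamma\le c_0\sqrt{t_2/N}$ and $c_0$ is a small absolute constant. For $Z\in\mathbb R^{N\times p}$ and $G\in\mathbb R^{p\times k}$, put
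$$E=\frac{ZZ^\top-t_1I}{t_2},\qquad J=\frac{G^\top\Sigma_0G-t_1I}{t_2},\qquad V=\frac{\Sigma_0G}{\sqrt{t_2}}.$$
Let $\mathcal G=\{G:\gamma\|J\|\le\frac12,\ \frac12I\preceq V^\top V\preceq2I\}$. On $\mathcal G$, define
$$\Gamma'=\sum_{r\ge0}\Gamma(J\Gamma)^r,\qquad \Sigma=\Sigma_0+V\Gamma'V^\top, \tag{2}$$
so that $\frac23\Gamma\preceq\Gamma'\preceq2\Gamma$.

There is a set $\mathcal Z$, independent of $\Gamma$, on which $\gamma\|E\|\le\frac12$ and $\|Z\Sigma_0^{1/2}\|\le C\sqrt{t_2}$. There are also two laws for $(Z,G)$, at total variation distance at most $0.01$, with the following properties.

- Under $\mathbb P$, we have $G\in\mathcal G$. Given $G$, the rows of $Z$ are i.i.d. $\mathcal N(0,\Sigma)$.
- Under $\mathbb Q$, the density of $Z$ relative to i.i.d. $\mathcal N(0,\Sigma_0)$ rows is proportional to
$$\mathbf 1_{\mathcal Z}(Z)\exp\Big(\sum_{r\ge1}\frac{\operatorname{tr}(\Gamma^r)\operatorname{tr}(E^r)}{2r}\Big), \tag{3}$$
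and
$$G=G_0+t_2^{-1/2}Z^\top\Omega,\qquad\Omega=\sum_{r\ge0}\binom{2r}{r}4^{-r}E^r\Omega_0\Gamma^r. \tag{4}$$
Here $Z,G_0,\Omega_0$ are independent, $G_0$ is standard Gaussian, and $\Omega_0$ has i.i.d. $\mathcal N(0,\Gamma)$ rows.

All three series converge geometrically. Hence $Z$ can be generated from a few moments of $\Gamma$. A product with $\Sigma$ can be approximated using $O(\log^2d)$ products with a factor of $\Gamma$. This reduces Theorem 3.1 to a problem with no sketch. Proposition 3.2 is proved in Appendix B, and the reduction is in Appendix C.

**Remark 3.3 (Scope).** The bound holds separately for each tail $\sigma$, which the algorithm may know. It covers adaptive and dependent sampling rules, provided that the information they use about $A$ is obtained through counted queries.

## 4 Application to De-biased Sub-sampled Newton

Fix $\mu>0$ and write
$$H_\mu=A^\top A+\mu I,\qquad K=AA^\top/\mu,\qquad P=K(I+K)^{-1}.$$
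The ridge leverage scores are $\ell_i=P_{ii}$. We sample according to the smaller scores $\tau_i=(P^2)_{ii}$, which sum to $d_2$ when $\mu=\lambda$.

Given estimates $\hat\ell_i$ and a sampling matrix $S$, let
$$M=I-\operatorname{diag}\big\{\hat\ell_{i_t}/(m\pi_{i_t})\big\}_{t=1}^m+SKS^\top.$$
Obtain $\tilde M$ from $M$ by replacing every eigenvalue in $(-\frac12,\frac12)$ by $1$. Define
$$\hat Q=\mu^{-1}I-\mu^{-2}A^\top S^\top\tilde M^{-1}SA. \tag{5}$$

Suppose that $\hat\ell=\ell$, no eigenvalue is replaced, and $m\pi_i\ne\ell_i$. The Woodbury identity then gives
$$\hat Q=\Big(\mu I+\sum_{t=1}^m\frac{a_{i_t}a_{i_t}^\top}{m\pi_{i_t}-\ell_{i_t}}\Big)^{-1},$$
which is the estimator of [1]. That paper requires $m\pi_i\gg\ell_i$. We allow $m\pi_i<\ell_i$, where the weight is negative.

**Theorem 4.1 (De-biasing with signed weights).** Let $\delta\in(0,1)$ and $\theta\log(3m/\delta)\le c$. Suppose that the $\hat\ell_i$ are fixed before $S$ is drawn and that, for all $i$,
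$$\tau_i\le\theta\,m\pi_i,\qquad|\hat\ell_i-\ell_i|\le\sqrt\theta\,m\pi_i.$$
Then there is an event $\zeta$ of probability at least $1-\delta$ such that, for all $v\in\mathbb R^d$ and all $i$,
$$\mathbb E\big[\mathbf 1_\zeta\|A(I-\hat QH_\mu)v\|^2\big]\le C_0\theta\|Av\|^2,\qquad \mathbb E\big[\mathbf 1_\zeta|a_i^\top\hat Qa_i-\ell_i|\big]\le C_0\tau_i. \tag{6}$$
Here $C_0$ is an absolute constant.

The first bound says that the SSN step $x\leftarrow x-\hat Q(H_\mu x-g)$ contracts the prediction error. The second lets the method supply its own leverage score estimates. The proof is in Appendix D.

**Theorem 4.2 (Fourth-root upper bound).** Let $A\in\mathcal A(k,\sigma)$ with $\|A\|^2\le\kappa\lambda$ and $\kappa\ge1$. Let $m\ge k$, $\epsilon\le1/2$ and $L=\log(2n\kappa)$. Given $m$, $D_2$ and $\kappa$, there is an algorithm that reaches accuracy $\epsilon$ with probability at least $0.9$. It reads $O(mL^3)$ rows and makes
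$$O\Big(L^3+L\big(1+(D_2/m)^{1/4}\big)\log(1/\epsilon)\Big)$$
gradient calls.

The proof is in Appendix E. Together with the lower bound, this gives the trade-off.

**Corollary 4.3.** Let $n\ge100d$. Consider accuracy $1/2$, with success probability $2/3$, on the matrices in $\mathcal A(k,\sigma)$ with $\|A\|^2\le d^2\lambda$.

1. For $m\ge k$, the optimal value of $T+1$ is $1+\min\{k,(D_2/m)^{1/4}\}$, up to powers of $\log n$ in both $m$ and $T+1$.
2. Any algorithm with $T+1\le ck/\log^4d$ needs
$$m\ge\frac{c\,(k+D_2)}{(T+1)^4\log^9d}.$$
Conversely, $\tilde O(k+D_2)$ rows and $\tilde O(1)$ gradient calls suffice.

*Proof.* Part 1 combines Theorem 3.1, Theorem 4.2 and conjugate gradients. For part 2, apply Theorem 3.1(1) with $m_+=\max\{m,k\}$ to get $D_2\le Cm_+(T+1)^4\log^8d$. Theorem 3.1(2) gives $m_+\le Cm\log d$. The converse is Theorem 4.2 with $m=\lceil k+D_2\rceil$. ∎

**Remark 4.4 (Two tails).** If all $\sigma_i=1$, the square root $(d/m)^{1/2}$ of Remark 2.4 improves to $(d/m)^{1/4}$. If all $\sigma_i=\sqrt{k/d}$ and $k\le d/2$, then $d_{\rm eff}$ can be of order $\sqrt{kd}$. Yet $\tilde O(k)$ rows and $\tilde O(1)$ gradient calls suffice.

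## 5 Conclusions and Perspectives

For ridge-regularized quadratics at constant accuracy, the trade-off between sketch rows and gradients is governed by the number of outliers and the sum of squares of the remaining eigenvalues. For $m\ge k$, the better of conjugate gradients and de-biased row sampling is optimal up to logarithms in the query model.

The logarithmic gaps remain open, as does the optimal dependence on $\epsilon$. In particular, we do not settle the question in [1] about quadratic convergence. Our bounds count queries, and they do not address running time or floating-point stability.

## Appendix A. Useful Lemmas

For a random matrix $X$, write $\|X\|_{(q)}=(\mathbb E\|X\|^q)^{1/q}$.

**Lemma A.1.** Let $X_t$ be at most $m$ independent p.s.d. matrices with $\operatorname{tr}X_t\le b$, and let $\bar X=\sum_t\mathbb EX_t$. For $q\ge\log(3m)$,
$$\Big\|\sum_tX_t-\bar X\Big\|_{(q)}\le C\big(\sqrt{qb\|\bar X\|}+qb\big),\qquad\Big\|\sum_tX_t\Big\|_{(q)}\le C(\|\bar X\|+qb).$$

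*Proof.* The centered summands have norm at most $b$. Their total variance is dominated by $\mathcal V=b\bar X+b^2e_1e_1^\top$, and $\operatorname{tr}\mathcal V/\|\mathcal V\|\le m+1$. By the intrinsic Bernstein inequality [20, Theorem 7.7.1], a deviation $x\ge\|\mathcal V\|^{1/2}+b/3$ has probability at most
$$8(m+1)\exp\Big(-\frac{x^2/2}{\|\mathcal V\|+bx/3}\Big).$$
Integrating this tail gives the first bound, which implies the second. ∎

**Lemma A.2.** Let $G$ be a standard Gaussian matrix with at most $N$ columns. Let $0\preceq M\preceq I$, and let $B$ be a fixed matrix of rank at most $N$. Each of the following holds with probability at least $1-10^{-3}$:
$$\|G^\top MG-\operatorname{tr}(M)I\|\le C(\sqrt N\|M\|_F+N),\qquad\|G^\top B\|\le C\sqrt N\|B\|.$$

*Proof.* The first bound is the Hanson–Wright inequality [21, Theorem 6.2.1], with a union bound over a $1/4$-net of size at most $9^N$. The second follows by taking $M$ to be the projector onto the range of $B$. ∎

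We also use the standard bounds on the singular values of Gaussian matrices [21], and the following inequalities of Laurent and Massart [22, Lemma 1]. If $z$ is centered Gaussian with covariance at most $I$, and $M\succeq0$, then
$$\Pr\Big(z^\top Mz>\operatorname{tr}M+2\sqrt{x\|M\|\operatorname{tr}M}+2x\|M\|\Big)\le e^{-x},\qquad\Pr\big(\chi_j^2<j-2\sqrt{jx}\big)\le e^{-x}. \tag{7}$$

**Lemma A.3 (Adaptive queries).**

1. Query a standard Gaussian matrix $\Xi$ adaptively. Let $X$ and $Y$ be the spans of the vectors multiplied by $\Xi$ and by $\Xi^\top$. Given the transcript, $\Pi_{Y^\perp}\Xi\Pi_{X^\perp}$ is standard Gaussian on that block.
2. Let $A$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, with $\Sigma\succ0$. Then $N$ adaptive products with $A^\top$ and $T$ with $A$ can be simulated exactly from $N$ independent $\mathcal N(0,\Sigma)$ samples and $T$ products with $\Sigma$.

*Proof.* For part 1, remove from each query its component in the span of the earlier queries on the same side. The query then reveals one row or column of the unexplored block, in a direction fixed by the past. Rotation invariance and induction give the claim.

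For part 2, keep the left queries orthonormal, as columns of $Y$. Keep the right queries $\Sigma$-orthonormal, as columns of $X$. This costs one product with $\Sigma$ per right query, and it makes $\Sigma X$ known. Apply part 1 to $A\Sigma^{-1/2}$. New normalized queries $x$ and $y$ have answers distributed as
$$Ax=Y(A^\top Y)^\top x+(I-YY^\top)\xi,\qquad A^\top y=\Sigma X(AX)^\top y+(I-\Sigma XX^\top)z,$$
with fresh $\xi\sim\mathcal N(0,I_n)$ and $z\sim\mathcal N(0,\Sigma)$. ∎

## Appendix B. Proof of Proposition 3.2

The proof has two steps. We obtain $\mathbb P$ and $\mathbb Q$ by restricting one measure to two different sets. We then show that each law almost lives on the other's set.

Put $\varepsilon=\sqrt{N/t_2}$, so that $\varepsilon\le\gamma\varepsilon\le c_0\le1$. For a constant $C_1$ fixed below, let
$$\mathcal Z=\{Z:\|E\|\le C_1\varepsilon,\ \|Z\Sigma_0^{1/2}\|\le C_1\sqrt{t_2}\}.$$
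We take $c_0\le1/(2C_1)$.

### B.1 One measure with two Gaussian conditionals

Let $\Theta=(t_2I+t_1\Gamma)^{-1}$ and $\Psi=\Gamma\Theta$. Start from independent $Z$ and $G$, where $Z$ has i.i.d. $\mathcal N(0,\Sigma_0)$ rows and $G$ is standard Gaussian. Let $\omega$ be the measure with density
$$\exp\big(\tfrac12\operatorname{tr}(ZG\Psi G^\top Z^\top)\big)$$
relative to this product law. Its total mass may be infinite.

Fix $G\in\mathcal G$. Since $I-t_1\Psi=t_2\Theta$,
$$I-\Psi^{1/2}G^\top\Sigma_0G\Psi^{1/2}=t_2\,\Theta^{1/2}(I-\Gamma^{1/2}J\Gamma^{1/2})\Theta^{1/2}\succ0.$$
So the rows of $Z$ are conditionally i.i.d. Gaussian with precision $\Sigma_0^{-1}-G\Psi G^\top$. By the Woodbury identity, their covariance is
$$\Sigma_0+V\Gamma^{1/2}(I-\Gamma^{1/2}J\Gamma^{1/2})^{-1}\Gamma^{1/2}V^\top.$$
This is (2), and it also gives $\frac23\Gamma\preceq\Gamma'\preceq2\Gamma$.

Now fix $Z\in\mathcal Z$, and work in an eigenbasis of $\Gamma$. The columns of $G$ are conditionally independent. For an eigenvalue $y$, put $\psi=y/(t_2+t_1y)$. Then
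$$I-\psi ZZ^\top=\frac{t_2}{t_2+t_1y}(I-yE)\succ0.$$
The corresponding column is centered Gaussian with covariance
$$(I-\psi Z^\top Z)^{-1}=I+\frac y{t_2}Z^\top(I-yE)^{-1}Z.$$
Expanding $(I-yE)^{-1/2}$ gives (4). Integrating out $G$ gives a constant times $\prod_y\det(I-yE)^{-1/2}$, which is (3).

In both cases the normalizing determinants are bounded on the set in question. Thus
$$\mathbb P=\omega(\,\cdot\mid G\in\mathcal G),\qquad\mathbb Q=\omega(\,\cdot\mid Z\in\mathcal Z)$$
are probability laws with the stated properties.

### B.2 The two laws are close

By construction, $\mathbb P(\cdot\mid Z\in\mathcal Z)=\mathbb Q(\cdot\mid G\in\mathcal G)$. The total variation distance is therefore at most $\mathbb P(Z\notin\mathcal Z)+\mathbb Q(G\notin\mathcal G)$. We bound each term by $0.004$, using Lemma A.2 four times.

Fix $G\in\mathcal G$. Write $Z=Z_0+\Omega_1V^\top$, where the rows of $Z_0$ are $\mathcal N(0,\Sigma_0)$ and those of $\Omega_1$ are $\mathcal N(0,\Gamma')$. With probability at least $0.996$,
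$$\|Z_0Z_0^\top-t_1I\|\le C\sqrt{Nt_2},\quad\|Z_0\Sigma_0^{1/2}\|\le C\sqrt{t_2},\quad\|Z_0V\|\le C\sqrt N,\quad\|\Omega_1\|\le C\sqrt{N\gamma}.$$
Hence $\|E\|\le C(\varepsilon+\gamma\varepsilon^2)$ and $\|Z\Sigma_0^{1/2}\|\le C\sqrt{t_2}$. Since $\gamma\varepsilon\le1$, we get $Z\in\mathcal Z$ for an absolute constant $C_1$, which we now fix.

Fix $Z\in\mathcal Z$ and use (4). With probability at least $0.999$, we have $\|\Omega\|\le2\|\Omega_0\|\le C\sqrt{N\gamma}$. Write
$$\Sigma_0^{1/2}G=\Sigma_0^{1/2}G_0+\Delta,\qquad\Delta=t_2^{-1/2}\Sigma_0^{1/2}Z^\top\Omega.$$
Then $\|\Delta\|\le C\sqrt{N\gamma}$, and $\Delta$ is independent of $G_0$. Three more applications of Lemma A.2 give
$$\|G_0^\top\Sigma_0G_0-t_1I\|+\|G_0^\top\Sigma_0^2G_0-t_2I\|\le C\sqrt{Nt_2},\qquad\|G_0^\top\Sigma_0^{1/2}\Delta\|\le CN\sqrt\gamma.$$
It follows that
$$\gamma\|J\|\le C\gamma(\varepsilon+\gamma\varepsilon^2)\le Cc_0,\qquad\|V^\top V-I\|\le C\varepsilon\sqrt\gamma\le Cc_0.$$
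For small $c_0$, this gives $G\in\mathcal G$. ∎

## Appendix C. Proof of Theorem 3.1

We first prove that the null space of a Gaussian matrix is hard to find, even with a little advice. We then reduce that task to (1). Throughout, we scale so that $\lambda=1$.

### C.1 A hard problem without a sketch

Let $\Xi\in\mathbb R^{(k-j)\times k}$ be standard Gaussian, and let $\Pi_0$ be the projector onto its null space.

**Lemma C.1.** Let $0<\delta\le1/10$ and $\delta^{-2}\le j\le\delta k$. Make at most $\delta k$ adaptive products with $\Xi$ or $\Xi^\top$, and let $X$ be the span of the vectors multiplied by $\Xi$. Then
$$\Pr\big(\operatorname{tr}(\Pi_0\Pi_X)>9\delta j\big)\le2k\,e^{-\delta^3j}.$$

*Proof.* Let $Y$ be the span of the vectors multiplied by $\Xi^\top$. The space $U=(X+\Xi^\top Y)^\perp$ is determined by the transcript and has dimension at least $(1-\delta)k$. Choose an orthonormal basis $v_i$ of $U$ from the transcript.

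By Lemma A.3, given the transcript, $z_i=\Xi v_i$ has law $\mathcal N(0,\Pi_{Y^\perp})$ and is independent of $\Xi(I-v_iv_i^\top)$. Put
$$\rho=\delta j^2/k,\qquad\Phi=\rho(\Xi^\top\Xi+\rho I)^{-1},\qquad M_i=(\Xi\Xi^\top-z_iz_i^\top+\rho I)^{-1}.$$
Then $\Pi_0\preceq\Phi$. The Sherman–Morrison formula gives $v_i^\top\Phi v_i=1/(1+z_i^\top M_iz_i)$.

Each diagonal entry of $(\Xi\Xi^\top)^{-1}$ has the law of $1/\chi^2_{j+1}$. By (7), outside an event of probability $ke^{-\delta^3j}$,
$$\operatorname{tr}(\Xi\Xi^\top)^{-1}\le(1+\delta)k/j.$$
In that case $\operatorname{tr}\Phi\le(1+2\delta)j$. Eigenvalue interlacing also gives
$$\operatorname{tr}M_i\le(1+\delta)k/j+1/\rho\le(1+2\delta)k/j.$$

Apply (7) conditionally to each $z_i^\top M_iz_i$, with $x=\delta^3j$ and $\|M_i\|\le1/\rho$. Outside a further event of probability $ke^{-\delta^3j}$, we get $1+z_i^\top M_iz_i\le(1+6\delta)k/j$ for all $i$. Since $X\perp U$,
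$$\operatorname{tr}(\Pi_0\Pi_X)\le\operatorname{tr}\Phi-\sum_iv_i^\top\Phi v_i\le\Big(1+2\delta-\frac{1-\delta}{1+6\delta}\Big)j\le9\delta j.\qquad∎$$

Set
$$\Gamma=\beta\,\Xi^\top\Xi,\qquad\beta=2^{15}k/j^2. \tag{8}$$
Call a vector $u\ne0$ *good for* $h\in\mathbb R^k$ if
$$|h^\top u|\ge\tfrac18\|\Pi_0h\|\,\|u\|_{I+\Gamma}.$$

**Lemma C.2.** Let $C(b+\log k)\le j<k$. Suppose an algorithm receives an independent $h\sim\mathcal N(0,I_k)$ and $b$ bits of advice that depend only on $\Xi$. It makes $q$ products with $\Xi$ or $\Xi^\top$, and outputs a good vector with probability at least $1/2$. Then $q+1\ge10^{-6}k/j$.

*Proof.* Suppose not. Run the algorithm $j$ times on the same $\Xi$, with independent inputs $h_1,\dots,h_j$. Multiply each output $u_s$ by $\Xi$. This uses at most $10^{-6}k$ products, and all outputs lie in $X$.

Call run $s$ successful if $u_s$ is good, $\|\Pi_0h_s\|^2\ge j/2$ and $h_s^\top\Gamma^+h_s\le j/512$. We have
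$$\mathbb E\operatorname{tr}\Gamma^+=\frac{k-j}{\beta(j-1)}\le2^{-14}j.$$
By Markov's inequality and (7), each run succeeds with probability at least $0.4$. Hence at least $j/5$ runs succeed with probability at least $1/4$.

In a successful run, $|h_s^\top(I-\Pi_0)u_s|\le\sqrt{j/512}\,\|u_s\|_\Gamma$. Goodness then gives $|u_s^\top\Pi_0h_s|\ge\sqrt{j/512}\,\|u_s\|$, so $\|\Pi_X\Pi_0h_s\|^2\ge j/512$.

Let $\mathcal H=[h_1,\dots,h_j]$. Except with probability $e^{-j/2}$, we have $\|\Pi_0\mathcal H\|^2\le9j$. So, with probability at least $1/5$,
$$\frac{j^2}{2560}\le\|\Pi_X\Pi_0\mathcal H\|_F^2\le9j\operatorname{tr}(\Pi_0\Pi_X).$$
An algorithm that guesses the advice achieves this with probability at least $2^{-b}/5$. For large $C$, this contradicts Lemma C.1 with $\delta=10^{-6}$. ∎

**Proof of Theorem 3.1(2).** Take $j=\lceil C\log d\rceil$. We may assume $j<k$, since otherwise the claim is trivial. Let $A=\sqrt\beta\,\Xi$ and $g=h$, padded with zeros. Then $A$ has rank at most $k$, and $\|A\|^2\le d^2$ with probability at least $0.99$.

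Accuracy $1/2$ implies that the $H$-angle between $\hat x$ and $x^*$ has cosine at least $\sqrt3/2$. Moreover, $\langle\hat x,x^*\rangle_H=g^\top\hat x$ and $\|x^*\|_H\ge\|\Pi_0h\|$. So the first $k$ coordinates of $\hat x$ form a good vector. Apply Lemma C.2 with $b=0$ and $q=m+2T$. ∎

### C.2 Proof of Theorem 3.1(1)

**Parameters.** We may assume $T\le m$, since $m\ge k$. The algorithm then makes at most $N=2m$ products with $A^\top$.

Let $L=\lceil C\log d\rceil$. Let $j=\Theta(\log^2d)$ be large enough for Lemma C.2 with the $O(L\log d)$ bits of advice described below. For a small constant $c_1$, put
$$k'=\min\{k,\lfloor c_1j(D_2/m)^{1/4}\rfloor\}.$$
If $k'<2j$, the claim is trivial. Otherwise $D_2/m$, and hence $d$, exceeds a large constant.

Let $\Sigma_0$ be diagonal, with entries $\sigma_i/2$ for those $\sigma_i\ge d^{-1/2}$. Then $t_2\ge(D_2-1)/4\ge D_2/8$. Use (8) with $k'$ in place of $k$, and put $\gamma=9\beta k'$. For small $c_1$, we have $1\le\gamma\le c_0\sqrt{t_2/N}$. Note that $k',N,\gamma\le d$.

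With probability at least $0.9$,
$$\|\Gamma\|\le\gamma,\qquad\|\Pi_0h\|^2\ge8,\qquad\|h\|\le d.$$
Fix such a pair $(\Xi,h)$.

**The instance.** Draw $G$ from its marginal under $\mathbb P$. Let $W$ be symmetric with independent standard Gaussian entries on and above the diagonal. Let $w$ be a standard Gaussian vector. Set
$$\tilde\Sigma=\Sigma+d^{-10}W,\qquad g=Vh+d^{-10}w.$$
The small noise will absorb truncation errors. Let $A$ have i.i.d. $\mathcal N(0,\tilde\Sigma/n)$ rows. Pad $A$ and $g$ with zeros to dimension $d$, and discard the padded coordinates of the output.

Since $\Sigma\succeq I/(2\sqrt d)$ and $n\ge100d$, the following hold with probability at least $0.99$:
$$(1-d^{-8})\Sigma\preceq\tilde\Sigma\preceq(1+d^{-8})\Sigma,\qquad\tfrac12\Sigma\preceq A^\top A\preceq2\Sigma,\qquad d^{-10}\|w\|\le10^{-3}.$$
On this event, Weyl's inequality gives $A\in\mathcal A(k,\sigma)$, and $\|A\|^2\le9\gamma\le d^2$.

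**What a successful output gives.** Let $x^\circ=H^{-1}Vh$. The test vector $x=V(V^\top V)^{-1}\Pi_0h$ satisfies
$$x^\top Vh=\|\Pi_0h\|^2,\qquad\|x\|_H^2\le2\|x\|_{I+\Sigma}^2\le8\|\Pi_0h\|^2,$$
because $\Gamma'\Pi_0=0$. Hence $\|x^\circ\|_H^2\ge\|\Pi_0h\|^2/8\ge1$.

Also $\|x^*-x^\circ\|_H\le10^{-3}$. Accuracy $1/2$ therefore implies $\|\hat x-x^\circ\|_H\le0.502\|x^\circ\|_H$, so the $H$-angle between $\hat x$ and $x^\circ$ has cosine at least $0.86$. With probability at least $2/3-0.01$, we obtain
$$G\in\mathcal G,\qquad\hat x\ne0,\qquad h^\top V^\top\hat x\ge\tfrac15\|\Pi_0h\|\,\|\hat x\|_{I+\Sigma}. \tag{9}$$
For fixed $(\Xi,h)$, this event depends only on $(G,\hat x)$.

**Removing the sketch.** We modify the experiment four times. Each step lowers the probability of (9) by at most $0.01$.

1. Use Lemma A.3 to simulate all access to $A$ from $T$ products with $\tilde\Sigma$ and $N$ samples from $\mathcal N(0,\tilde\Sigma)$. Replace those samples by samples $Z$ from $\mathcal N(0,\Sigma)$. When $\tilde\Sigma$ is within a factor $1\pm d^{-8}$ of $\Sigma$, Pinsker's inequality bounds the change by $C\sqrt{Nd}\,d^{-8}$. Now $(Z,G)\sim\mathbb P$.

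2. Replace $\mathbb P$ by $\mathbb Q$, using Proposition 3.2. In (4), realize $\Omega_0$ as $\sqrt\beta\,G_1\Xi$ with $G_1$ standard Gaussian.

3. In (3), keep only the terms $r\le L$, and round each $\operatorname{tr}((\Gamma/\gamma)^r)\in[0,d]$ to a multiple of $d^{-3}$. On $\mathcal Z$, the exponent changes by at most $Nd^{-3}+Nk'2^{-L}$. The rounded moments are the advice. They take $O(L\log d)$ bits and depend only on $\Xi$.

4. Truncate (4) at $r=L$ to define $\hat G$, and from it $\hat V$ and $\hat J$. Put
$$\hat\Gamma'=\sum_{r=0}^L\Gamma(\hat J\Gamma)^r,\qquad\hat\Sigma=\Sigma_0+\hat V\hat\Gamma'\hat V^\top.$$
Add the condition $\|\Omega_0\|\le C\sqrt{N\gamma}$ to (9); it fails with probability at most $10^{-3}$. Under this condition and $G\in\mathcal G$, both series have ratio at most $1/2$, so
$$\|\hat V-V\|+\|\hat\Sigma-\Sigma\|_F\le d^{C}2^{-L}\le d^{-20}$$
for a large enough constant in $L$. Replace $(\tilde\Sigma,g)$ by $(\hat\Sigma+d^{-10}W,\ \hat Vh+d^{-10}w)$. Given $(Z,G_0,G_1)$, the two pairs are Gaussian with equal covariances. Their means differ by at most $d^{-8}$ standard deviations, so their laws are that close in total variation.

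The final experiment can be run from $h$, the advice, and products with $\Xi$ and $\Xi^\top$. The objects $Z,G_0,G_1,W,w$ are generated without any query. By Horner's rule, a product with $\hat G$ or $\hat G^\top$ costs $O(L)$ queries. A product with $\hat\Sigma$ therefore costs $O(L^2)$.

Output $\hat u=\hat V^\top\hat x$. On (9), we have $\|V^\top\hat x\|_{I+\Gamma}\le\sqrt2\,\|\hat x\|_{I+\Sigma}$. Since $\|\hat u-V^\top\hat x\|\le d^{-20}\|\hat x\|$ and $1/(5\sqrt2)>1/8$, the vector $\hat u$ is good for $h$.

The overall success probability is at least $0.9\,(2/3-0.05)>1/2$. Lemma C.2 gives $CL^2(T+1)\ge k'/j$, which is the claim. ∎

## Appendix D. Proof of Theorem 4.1

The proof has three steps. We construct the event $\zeta$, show that a saddle-point matrix has a bounded inverse on it, and bound the residual of an explicit approximate solution.

Write $R=I+K=(I-P)^{-1}$, so that $K=PR=P+PRP$. Let $Y=SP$. Its rows $y_t=Ps_t$ satisfy $\|y_t\|^2\le\theta$. Let $B$ be $SPS^\top$ with its diagonal set to zero, and let
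$$\Delta=\operatorname{diag}\{(\ell_{i_t}-\hat\ell_{i_t})/(m\pi_{i_t})\}.$$
Then $\|\Delta\|\le\sqrt\theta$ and $M=I+B+\Delta+YRY^\top$.

Let $\Pi$ be the spectral projector of $M$ for $(-\frac12,\frac12)$, and put $F=(I-M)\Pi$. Then $\tilde M=M+F$, $\|F\|\le\frac32$ and $\|\tilde M^{-1}\|\le2$.

### D.1 The event

The matrix $B$ may have very large entries. We discard the samples involved in them, in the analysis only. Put $q=\log(3m/\delta)$ and
$$\mathcal T=\{t:\|Be_t\|^2\le1/q\},\qquad W=\Pi_{\mathcal T}Y.$$

**Lemma D.1.** With probability at least $1-\delta$,
$$\|Y^\top Y-P^2\|\le\tfrac18,\qquad\|Y-W\|^2\le\tfrac18,\qquad\|B\Pi_{\mathcal T}\|\le C.$$

*Proof.* Lemma A.1 gives $\|Y^\top Y-P^2\|_{(q)}\le C\sqrt{q\theta}$.

Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,m\}$. For $t\in\mathcal I$, put $b_t=\Pi_{\mathcal I^c}Be_t=\Pi_{\mathcal I^c}Ys_t$. Given $\mathcal I$ and the samples outside it, these vectors are independent, and $\|\sum_t\mathbb E\,b_tb_t^\top\|\le\|Y\|^2$.

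Since $B=4\,\mathbb E_{\mathcal I}[\Pi_{\mathcal I^c}B\Pi_{\mathcal I}]$,
$$\|B\Pi_{\mathcal T}\|^2\le16\,\mathbb E_{\mathcal I}\Big\|\sum_{t\in\mathcal I}\mathbf 1\{\|b_t\|^2\le1/q\}\,b_tb_t^\top\Big\|.$$
By Lemma A.1, applied conditionally, the right side has $L^q$ norm at most $C(\|Y^\top Y\|_{(q)}+1)\le C$.

If $t\notin\mathcal T$, then by symmetry the event $\{t\in\mathcal I,\ \|b_t\|^2>1/(2q)\}$ has probability at least $1/4$ over $\mathcal I$. Hence
$$(Y-W)^\top(Y-W)\preceq4\,\mathbb E_{\mathcal I}\sum_{t\in\mathcal I}\mathbf 1\{\|b_t\|^2>1/(2q)\}\,y_ty_t^\top.$$
The conditional mean of the inner sum is at most $2q\sum_{u\notin\mathcal I}\phi(y_u)$. Here
$$\phi(y)=m\,\mathbb E_s[(y^\top s)^2Pss^\top P],$$
where $s$ is a fresh row of $S$. We have $\operatorname{tr}\phi(y_u)\le\theta^2$ and $\sum_u\mathbb E\phi(y_u)\preceq\theta P^2$. Two applications of Lemma A.1 give
$$\|(Y-W)^\top(Y-W)\|_{(q)}\le C\big(q(\theta+q\theta^2)+q\theta\big)\le Cq\theta.$$

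Each of the three quantities exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}\le\delta/3$. Since $q\theta\le c$, the lemma follows. ∎

Let $\zeta$ be the event of Lemma D.1.

### D.2 A bounded inverse

Define
$$\mathcal L=\begin{pmatrix}I+B+\Delta+F&Y\\Y^\top&-R^{-1}\end{pmatrix}.$$
Its Schur complement is $\tilde M$. So $\mathcal L^{-1}$ is symmetric, with upper blocks $\tilde M^{-1}$ and $U=\tilde M^{-1}YR$. Call its lower right block $U'$. We have
$$\mathcal L\binom W{-I}=\binom{J_1}{J_2},\qquad J_1=(I+B+\Delta+F)W-Y,\qquad J_2=Y^\top W+I-P.$$

On $\zeta$, $\|J_1\|\le C$. Since $Y^\top W=Y^\top Y-(Y-W)^\top(Y-W)$, we also have
$$J_2\succeq P^2-P+\tfrac34I\succeq\tfrac12I.$$
Multiplying by $\mathcal L^{-1}$ and solving for the blocks gives
$$U=(W-\tilde M^{-1}J_1)J_2^{-1},\qquad U'=-(I+U^\top J_1)J_2^{-1}.$$
Thus $\|\mathcal L^{-1}\|\le C$ on $\zeta$.

### D.3 The residual

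For $r\in\mathbb R^n$, block elimination gives
$$\mathcal L^{-1}\binom{Sr}r=\binom zu,\qquad z=\tilde M^{-1}SRr,\qquad u=KS^\top z-Rr.$$
Since $AH_\mu=\mu RA$, the choice $r=Av$ yields $A(I-\hat QH_\mu)v=r+u$.

Put $\eta(r)=(B+\Delta)Sr-Yr$ and $\xi(r)=Y^\top Sr-Pr$. Direct multiplication gives
$$\mathcal L\binom{Sr}{-r}=\binom{Sr}r+\binom{\eta(r)+FSr}{\xi(r)}. \tag{10}$$
So, on $\zeta$,
$$\|r+u\|\le C\big(\|\eta(r)\|+\|\xi(r)\|+\|\Pi Sr\|\big). \tag{11}$$
We bound these three terms in mean square.

The vector $\xi(r)$ is a sum of independent centered terms, so
$$\mathbb E\|\xi(r)\|^2\le m\,\mathbb E[\|y_1\|^2(s_1^\top r)^2]\le\theta\|r\|^2.$$

The $t$th entry of $BSr-Yr$ is $s_t^\top w_t$, where $w_t=\sum_{t'\ne t}y_{t'}s_{t'}^\top r-Pr$ is independent of $s_t$. Using $\|P\|^2\le\sum_i\tau_i\le\theta m$, we get
$$\mathbb E\|BSr-Yr\|^2=\mathbb E\|w_1\|^2\le\frac{m-1}m\theta\|r\|^2+\frac{\|Pr\|^2}{m^2}\le\theta\|r\|^2.$$
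Hence $\mathbb E\|\eta(r)\|^2\le4\theta\|r\|^2$.

For the last term, write (10) with $r'=R^{-1}r$ in place of $r$. Multiply on the left by $(I\ \ YR)$ and cancel $FSr'$. This gives
$$MSr'=Sr+\eta(r')+YR\,\xi(r').$$
Since $\Pi YR=\Pi U$ and $\|\Pi M\|\le\frac12$, on $\zeta$ we have
$$\|\Pi Sr\|\le\tfrac12\|\Pi Sr'\|+\|\eta(r')\|+C\|\xi(r')\|.$$
Let $\alpha=\sup_{\|r\|\le1}(\mathbb E[\mathbf 1_\zeta\|\Pi Sr\|^2])^{1/2}$, which is at most $1$. As $\|r'\|\le\|r\|$, we get $\alpha\le\alpha/2+C\sqrt\theta$. With (11), this proves the first bound in (6).

For the second bound, take $v=H_\mu^{-1}a_i$. Then $r=Pe_i$ and $\|r\|^2=\tau_i$. Using $K=PR$,
$$\ell_i-a_i^\top\hat Qa_i=e_i^\top(r+u)=r^\top R(S^\top z-r)=\binom{Sr}r^{\!\top}\mathcal L^{-1}\binom{Sr}r.$$
On $\zeta$, its absolute value is at most $C(\|Sr\|^2+\|r\|^2)$. That bound has expectation $2C\tau_i$. ∎

## Appendix E. Proof of Theorem 4.2

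We may assume $m\le n$, since otherwise we can read all of $A$. Put $\mu_0=\lambda\max\{1,\sqrt{D_2/m}\}$. For every $\mu\ge\mu_0$,
$$\sum_i\tau_i(\mu)\le k+\lambda^2D_2/\mu^2\le2m.$$
Start at the smallest $\mu=2^j\mu_0$, $j\ge0$, that is at least $n\kappa\lambda$. Halve $\mu$ until it reaches $\mu_0$. There are $O(L)$ levels.

**Invariant.** At each level we hold a distribution $\pi$ and a rule that computes $\hat\ell_i$ from $a_i$ and the stored rows. For an absolute constant $C_*$ and all $i$, they satisfy
$$\tau_i\le C_*m\pi_i,\qquad|\hat\ell_i-\ell_i|\le C_*\tau_i.$$
At the first level, $\|K\|\le1/n$. Uniform $\pi$ and $\hat\ell_i=K_{ii}$ then suffice, because $0\preceq K-P\preceq2P^2$.

**Work at one level.** Draw $q=\lceil CL\rceil$ independent sketches of size $m'=\lceil C'mL\rceil$, and form $\hat Q_1,\dots,\hat Q_q$ by (5). For large $C'$, Theorem 4.1 applies with $\theta=C_*m/m'$, $C_0\theta\le1/4$ and $\delta=c/L^2$. The events $\zeta$ of all levels then hold together with probability at least $0.95$. Each of the three constructions below has a further failure probability of at most $(2n\kappa)^{-10}$.

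*A preconditioner.* Start from $x=0$. Take one SSN step with each $\hat Q_t$, and then one step with $\mu^{-1}I$ in place of $\hat Q_t$. The output is a linear function $\mathcal B_0g$ of $g$.

By Appendix D.3, each SSN step acts linearly on the prediction error in the range of $A$. Apply (6) to an orthonormal basis of that range. On the events $\zeta$, the product of the $q$ maps has expected squared Frobenius norm at most $n4^{-q}$. The last step satisfies
$$\|(I-H_\mu/\mu)v\|_{H_\mu}\le(1+\kappa)\|Av\|,$$
and $\|Av\|\le\|v\|_{H_\mu}$. Markov's inequality therefore gives
$$\|I-H_\mu^{1/2}\mathcal B_0H_\mu^{1/2}\|\le1/(2n).$$
Running the steps in reverse order applies $\mathcal B_0^\top$. So $\mathcal B=(\mathcal B_0+\mathcal B_0^\top)/2$ obeys the same bound. Applying it costs $O(L)$ gradient calls and no new rows.

*The next distribution.* We have $\|A\mathcal BA^\top-P\|\le1/(2n)$. Apply $A\mathcal BA^\top$ to $O(L)$ Gaussian vectors. By (7), this gives estimates $\hat\tau_i$ of all its squared row norms within a factor $2$. Hence $\tau_i(\mu)\le4\hat\tau_i+1/n$ and $\sum_i\hat\tau_i\le8m+1$. Since $\tau_i(\mu/2)\le4\tau_i(\mu)$, the choice $\pi_i\propto\hat\tau_i+1/n$ gives $\tau_i(\mu/2)\le160\,m\pi_i$.

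*The next leverage scores.* By (6), Markov's inequality and a Chernoff bound, the median over $t$ of $a_i^\top\hat Q_ta_i$ is within $4C_0\tau_i(\mu)$ of $\ell_i(\mu)$, for all $i$. Writing $P_\mu$ for $P$ at level $\mu$, we have
$$0\preceq2P_\mu-P_{\mu/2}=P_\mu P_{\mu/2}\preceq P_{\mu/2}^2.$$
So twice the median is within $(8C_0+1)\tau_i(\mu/2)$ of $\ell_i(\mu/2)$. The invariant persists with $C_*=\max\{160,8C_0+1\}$. The rule is evaluated only on rows that are read.

**The final solve.** All levels together read $O(mL^3)$ rows and make $O(L^3)$ gradient calls. At the last level, $H\preceq H_{\mu_0}\preceq(\mu_0/\lambda)H$. So $\mathcal B$ preconditions $H$ to condition number at most $3\mu_0/\lambda$. Preconditioned conjugate gradients then needs
$$O\big((1+(D_2/m)^{1/4})\log(1/\epsilon)\big)$$
iterations, each costing $O(L)$ gradient calls. ∎
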